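# Permanent Failure of Adam under Heavy Tails: Sharp Exponents and a Threshold in Every Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

When gradient noise has only a finite $p$-th moment, the average squared gradient norm of Adam undergoes a phase transition at $p=6/5$. The mechanism behind this transition passes through nearly stationary points, so it does not prevent Adam from finding one. We ask whether Adam can fail *permanently*, at every iterate of an infinite run on one smooth objective with i.i.d. additive noise. For the standard horizon-free schedule, which includes coordinatewise AdaGrad, this is possible if and only if $p\le p_d$, where $p_d$ is an explicit algebraic number depending on the dimension:

$$p_1=1,\qquad p_2\approx1.1075,\qquad p_3\approx1.1343,\qquad p_d\uparrow 6/5 .$$

For $p>p_d$, the smallest gradient norm seen so far decays polynomially, almost surely. For $1<p\le p_d$, we construct a problem on which every iterate has gradient norm at least one, with probability arbitrarily close to one. For all $d$ and $1<p\le2$, we also determine the exact decay exponent guaranteed along infinitely many budgets. The thresholds arise because permanent failure requires the coordinates to take turns driving the iterate uphill, and a potential argument shows that cyclic turns are optimal.

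## 1 Introduction

Stochastic gradients in deep learning often have heavy tails (Şimşekli et al., 2019; Zhang et al., 2020). A standard model assumes only a finite $p$-th noise moment, with $1<p\le2$. In this model, Jin et al. (2026) showed that Adam with $\beta_2=1-1/T$ has minimax exponent $\min\{0,r_*(p)\}$ for the expected average squared gradient norm, where

$$r_*(p)=\max\Big\{\frac3p-\frac52,\ -\frac{p-1}{p}\Big\}.$$

Uniform decay is therefore possible exactly when $p>6/5$. Their hard instances depend on the budget $T$. Jiang (2027) then considered AdaGrad on a fixed problem with i.i.d. noise, and proved that the average always tends to zero if and only if $p\ge6/5$.

Both thresholds come from a *pump*. While rare large noise values remain unseen, the observed noise is biased and pushes the iterate up a very gentle slope. The height gained is later spent on a slow, steep descent. During the climb the gradient is tiny, and in Jiang's counterexamples the average still has lower limit zero. Thus these results describe a failure to *stay* near stationary points. They leave a more basic question open:

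> Below $p=6/5$, must Adam still come close to stationarity at some time, or can one fixed problem keep its gradient large forever?

The difficulty is that a pump wears out. With a fixed noise law, the rare values eventually appear. They enlarge the second moment state permanently, and this weakens every later pump in the same coordinate. A permanent failure needs another coordinate to take over in time, infinitely often. The answer therefore depends on the number of coordinates. Our contributions are as follows.

- **A relay method.** We reduce the question to a deterministic scheduling problem for the quantiles of the $d$ noise coordinates, and solve that problem exactly.
- **Upper bound.** For $p>p_d$, the average squared gradient norm is almost surely $\mathcal O(T^r)$ along a deterministic sequence of budgets, for every $r$ above an explicit exponent $r_d(p)<0$. This extends the range in which stationary points are known to be found below $6/5$ in every dimension. For $p<4/3$, the exponent $r_d(p)$ is strictly smaller than $r_*(p)$.
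- **Matching lower bounds.** We construct one objective and one noise law for which *every* iterate obeys the matching lower bound. For $p\le p_d$, including the critical value, the gradient norm never falls below one.

## 2 Problem Setup

We minimize $f:\mathbb R^d\to\mathbb R$ from a deterministic point $x_1$, using stochastic gradients $g_t=\nabla f(x_t)+\xi_t$. Let $\mathcal F_t$ be generated by $\xi_1,\dots,\xi_t$.

### 2.1 Adam

Starting from $m_0=0$ and $v_0=v\mathbf 1$, Adam (Kingma & Ba, 2015) computes, for $t\ge1$,

$$m_t=\beta_1m_{t-1}+(1-\beta_1)g_t,\qquad v_t=\beta_{2,t}v_{t-1}+(1-\beta_{2,t})g_t^2,\qquad x_{t+1}=x_t-\frac{\gamma_t\,m_t}{\sqrt{v_t}+\epsilon}.$$

**Notation.** Operations on vectors are coordinatewise, a second subscript denotes a coordinate, and $\|\cdot\|$ is the Euclidean norm.

### 2.2 Parameter settings

Our question concerns one infinite run. We therefore use the horizon-free form (Zou et al., 2019) of the choice $\beta_2=1-1/T$, $\gamma\propto T^{-1/2}$ studied by Jin et al. (2026):

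$$\beta_{2,t}=1-\frac1{t+1},\qquad \gamma_t=\frac{\eta}{\sqrt{t+1}}. \tag{1}$$

The parameters $\beta_1\in[0,1)$, $\eta>0$, $v>0$ and $\epsilon\ge0$ are arbitrary. Under (1),

$$x_{t+1}=x_t-\eta\,\frac{m_t}{A_t},\qquad A_{t,i}=\Big(v+\sum_{s=1}^tg_{s,i}^2\Big)^{1/2}+\epsilon\sqrt{t+1}. \tag{2}$$

The case $\beta_1=\epsilon=0$ is coordinatewise AdaGrad (Duchi et al., 2011).

### 2.3 Technical assumptions

**Assumption 1 (Objective).** The function $f$ is differentiable, $\nabla f$ is $L$-Lipschitz for some $L$, and $f_*=\inf f>-\infty$.

**Assumption 2 (Fixed noise law).** The $\xi_t$ are i.i.d. copies of a vector $\xi$ with $\mathbb E\xi=0$ and $\mathbb E\|\xi\|^p<\infty$, where $1<p\le2$. The coordinates of $\xi$ may be dependent.

A *problem* is an objective and a noise law satisfying these assumptions.

**Performance measure.** Our upper bounds concern the average

$$G_T=\frac1T\sum_{t=1}^T\|\nabla f(x_t)\|^2,$$

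and hence also the best iterate. Our lower bounds concern each iterate, and hence also $G_T$.

## 3 Main Results

Write

$$c=2-\frac2p,\qquad a=\frac1p-\frac12=\frac{1-c}2,\qquad \omega_d=\frac{(d-1)^{d-1}}{d^d}.$$

If $d\ge2$ and $p<4/3$, so that $c<1/2$, let $\alpha_d\in(0,1)$ be the unique root of

$$(1-c)(2c\alpha)^{d-1}=\omega_d\,(1-2c)^d(1-\alpha)^d. \tag{3}$$

Otherwise let $\alpha_d=0$. The exponent in our results is

$$r_d(p)=\min\Big\{0,\ \frac{\alpha_d-c}{2}\Big\}. \tag{4}$$

Put $p_1=1$. For $d\ge2$, let $p_d$ be the unique root in $(1,4/3)$ of

$$p\,\Big(\frac{8(p-1)^2}{2-p}\Big)^{d-1}=\omega_d\,(4-3p)^d. \tag{5}$$

For example, $p_2$ solves $41p^3-106p^2+96p-32=0$.

### 3.1 The relay method

This subsection explains (3) informally. The proofs do not rely on it.

Suppose one noise coordinate has no mass between the levels $R^{1/p}$ and $S^{1/p}$, and takes positive values near $S^{1/p}$ with probability about $1/S$. At times $R\le t\le S$, its observed mean is about $-S^{-c/2}$ and its denominator in (2) is about $\sqrt t\,R^a$. It can therefore climb a slope of order $S^{-c/2}$ and raise $f$ by about $\sqrt t\,S^{-c}R^{-a}$. This coordinate is a pump.

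Meanwhile, a second coordinate with a larger denominator can carry a large partial derivative while losing little height. We call it the *brake*. When the pump finally sees its large values, its own denominator becomes the largest, so it can serve as the next brake.

Give coordinate $k \bmod d$ a band of noise values $[S_k^{1/p},R_k^{1/p}]$. Keeping $\|\nabla f(x_t)\|^2$ above $t^{(\alpha-c)/2}$ costs height $R_k^{\alpha/2}$ by time $R_k$. Pump $k$ must store this much height, and it must be ready to take over at time $R_{k-1}$:

$$S_k^{1/2-c}R_{k-d}^{-a}\ge R_k^{\alpha/2},\qquad R_{k-1}^{1/2}S_k^{-c}R_{k-d}^{-a}\ge R_{k-1}^{\alpha/2}.$$

Eliminating $S_k$ and writing $\lambda_k=\log R_k$ gives

$$2c\alpha\,\lambda_k+(1-c)\lambda_{k-d}\le(1-2c)(1-\alpha)\lambda_{k-1}. \tag{6}$$

This delay inequality has a positive geometric solution exactly when $\alpha\le\alpha_d$. The upper bound shows that no noise law does better than this cyclic relay. The lower bound realizes the relay on one smooth objective.

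### 3.2 Upper bound

**Theorem 1 (Good budgets recur).** *Let $p_d<p\le2$ and $r>r_d(p)$. There is $\kappa=\kappa(p,d,r)>1$ with the following property. Each noise law satisfying Assumption 2 determines a set $\mathcal T\subset\mathbb N$ that meets $[T,T^\kappa]$ for all large $T$. For every objective satisfying Assumption 1, every initial point and all parameters in Section 2.2, almost surely*

$$G_T=\mathcal O(T^r)\qquad\text{as }T\to\infty\text{ in }\mathcal T.$$

**Corollary 1 (The best iterate).** *If $p>p_d$, there is $\tau=\tau(p,d)>0$ such that on every problem, almost surely,*

$$\liminf_{t\to\infty}\|\nabla f(x_t)\|=0\qquad\text{and}\qquad\min_{t\le T}\|\nabla f(x_t)\|^2=\mathcal O(T^{-\tau})\quad\text{over all }T.$$

Both statements are proved in Appendix C.

### 3.3 Lower bound

**Theorem 2 (Lower bounds for every iterate).** *Fix the initial point and the parameters in Section 2.2.*

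*(a) Let $d\ge2$, $1<p<4/3$ and $\delta\in(0,1)$. There is a problem, with a nonnegative Lipschitz $C^\infty$ objective and independent noise coordinates, such that*

$$\mathbb P\big(\|\nabla f(x_t)\|^2\ge t^{\,r_d(p)}\ \text{ for all }t\ge1\big)\ge1-\delta.$$

*In particular, if $p\le p_d$, then with probability at least $1-\delta$ every iterate has $\|\nabla f(x_t)\|\ge1$.*

*(b) Let $d=1$ or $p\ge4/3$, and let $r<r_d(p)$. There is a problem on which, almost surely, $\|\nabla f(x_t)\|^2\ge t^r$ for all large $t$.*

The proof is in Appendix E.

**Comparison of the upper and lower bounds.** Consider the exponents $r\le0$ for which some problem has, with positive probability, $\|\nabla f(x_t)\|^2\ge t^r$ for all large $t$. By Theorems 1 and 2, their supremum is exactly $r_d(p)$. The same holds with $G_t$ in place of $\|\nabla f(x_t)\|^2$. The next result, proved in Appendix D, relates this exponent to the transition at $6/5$.

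**Proposition 3 (The thresholds).** *We have $r_d(p)<0$ if and only if $p>p_d$. The exponent $r_d(p)$ is nondecreasing in $d$ and tends to $\min\{0,r_*(p)\}$, with $r_d(p)<r_*(p)$ when $p<4/3$. The thresholds increase strictly, and*

$$p_d=\frac65-\Big(\frac4{75}+o(1)\Big)\frac{\log d}{d}.$$

| $d$ | 1 | 2 | 3 | 10 | $\to\infty$ |
|---|---|---|---|---|---|
| $p_d$ | 1 | 1.1075 | 1.1343 | 1.1754 | 1.2 |

At $p=6/5$, where no uniform rate exists, $r_1=-1/6$ and $r_2=13/3-2\sqrt5\approx-0.139$.

## 4 Proof Sketch

### 4.1 Upper bound

**Step 1: Remove momentum.** Up to errors of total size $\mathcal O(\log T)$, each step is a multiple of $g_t/A_{t-1}$ clipped to $[-1,1]$ (Lemma 1).

**Step 2: Bound the available height.** The weighted sum of squared gradients is controlled by the accumulated squared clipping bias (Lemma 2).

**Step 3: Pass to quantiles.** On a logarithmic scale, both the bias and the denominators are governed by $d$ deterministic nondecreasing profiles (Lemma 3).

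**Step 4: Exclude every relay.** Divide the $(d-1)$-th power of logarithmic time by the product of the $d-1$ smallest profiles. This potential is at least one. If no good budget occurs, each exhausted pump multiplies it by a fixed factor below one (Lemma 4).

### 4.2 Lower bound

**Step 1: Choose critical scales.** At $\alpha=\alpha_d$, a sequence $\lambda_k=\sqrt k\,\rho^k$ satisfies (6) with enough slack to absorb all logarithmic losses.

**Step 2: Interleave the tails.** We cut bands out of a Pareto law and assign them cyclically to the coordinates (Lemma 5).

**Step 3: Hide each ramp under the previous one.** The objective is a smoothed maximum of ramps. Each ramp falls steeply along its brake and rises gently along its pump. A wall holds the pump at a known position until its large noise values have arrived. The next ramp emerges at that position.

**Step 4: Follow the trajectory.** An induction shows that the iterates meet only descending faces of two consecutive ramps, whose gradients cannot cancel (Lemma 6).

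## 5 Related Work

The closest works are Jin et al. (2026) and Jiang (2027). We take the pump and the auxiliary iterate identity from the former. The latter introduced a fixed noise law with widely separated scales, and a barrier at which the iterate waits for a large sample. Our Lemma 2 is an almost sure, coordinatewise version with momentum of Jiang's energy estimate (Lemma 3.1 and inequality (22) there). Jiang determines the upper limit of $\log G_T/\log T$ for AdaGrad, whose worst case under a single moment condition is $r_*(p)$ in every dimension. We study the lower limit, where the dimension enters. Liu (2026) had earlier proved convergence of AdaGrad for $p>4/3$.

Large gradients throughout a *prescribed finite* horizon appear in Mazumder et al. (2026) and Kim & Fan (2026). The latter use a control coordinate to offset the progress of the others, as our pump offsets our brake. Their instance and its dimension change with $T$. Yu et al. (2026) use denominator memory to slow motion along a slope. The failures of Reddi et al. (2018) rely on a fixed $\beta_2$, which (1) excludes.

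The constant $\omega_d$ is the classical oscillation threshold for delay difference equations (Erbe & Zhang, 1989; Ladas et al., 1989). Square-root corrections of geometric sequences are a familiar device in the critical case of that theory. The same constant governs search on $d$ rays (Baeza-Yates et al., 1993), and our potential is in the spirit of the product potentials used there by Kupavskii & Welzl (2018).

## 6 Conclusion

On a fixed smooth problem with i.i.d. additive noise, Adam with schedule (1) is guaranteed to find approximately stationary points exactly when $p>p_d$. Combined with Jiang (2027), this gives three regimes for coordinatewise AdaGrad:

- For $p\ge6/5$, the average $G_T$ always tends to zero.
- For $p_d<p<6/5$, it may fail to converge, but its lower limit is always zero.
- For $p\le p_d$, every iterate may be far from stationary.

Our upper bound uses the fixed noise law and does not cover general adapted oracles. We have not optimized the exponent $\tau$ in Corollary 1.

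## A Quantifiers and Notation

The dimension, problem and parameters stay fixed throughout a run. Constants in almost sure statements may be random. Auxiliary symbols introduced in Appendices C, D and E are local to their appendix.

For $d\ge2$ and $P,Q>0$, the weighted AM–GM inequality gives

$$P^{d-1}Q\le\omega_d(P+Q)^d,\qquad\text{with equality if and only if }P=(d-1)Q. \tag{7}$$

## B Momentum Reduction

Let $w_t$ be $g_t/A_{t-1}$ with each coordinate clipped to $[-1,1]$. Put

$$\bar w_t=\mathbb E[w_t\mid\mathcal F_{t-1}],\qquad z_t=x_t-\frac{\eta\beta_1}{1-\beta_1}\frac{m_{t-1}}{A_{t-1}},\qquad e_t=z_{t+1}-z_t+\eta w_t.$$

Call a nonnegative random sequence $V_n$ *logarithmic* if $\mathbb EV_n\le C\log(2n)$ and, almost surely, $V_n=\mathcal O(\log n)$. In this appendix, $C$ depends only on $d,\eta,\beta_1,v,\epsilon$ and on upper bounds for $L$, $\|\nabla f(x_1)\|$ and $\mathbb E\|\xi\|$.

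**Lemma 1 (Clipped representation).** *We have $\|x_{t+1}-x_t\|_\infty\le\eta$ and $\|z_t-x_t\|+\|e_t\|\le C$. The following sequences are logarithmic:*

1. $\sum_{t\le n}\big(\|w_t\|^2+\|e_t\|+\|z_t-x_t\|^2\big)$;
2. $\max_{k\le n}\big|\sum_{t\le k}\langle u_t,w_t-\bar w_t\rangle\big|$, *for any predictable vectors with $\|u_t\|\le1$;*
3. $\max_{s\le t\le n}\big\|x_t-x_s+\eta\sum_{l=s}^{t-1}\bar w_l\big\|_\infty$.

*Proof.* Work in one coordinate. By (2), $A_t^2\ge A_{t-1}^2+g_t^2$. Hence $|m_t|\le A_t$, which bounds both the step and $z_t-x_t$. It follows that $\|\nabla f(x_t)\|\le Ct$ and $A_n\le Cn^2+\sum_{t\le n}\|\xi_t\|$. By Jensen's inequality and the strong law, $\log(A_n/A_0)$ is logarithmic.

Put $q_t=1-A_{t-1}/A_t\in[0,1]$, so that $\sum_{t\le n}q_t\le\log(A_n/A_0)$. We have

$$q_t\ge1-(1+w_t^2)^{-1/2}\ge w_t^2/4.$$

If $|g_t|\le A_{t-1}$, then $|g_t/A_t-w_t|\le q_t$. Otherwise this difference is at most $1=w_t^2\le4q_t$. The momentum recursion gives

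$$z_{t+1}-z_t=-\eta\frac{g_t}{A_t}+\frac{\eta\beta_1}{1-\beta_1}\frac{m_{t-1}}{A_{t-1}}\,q_t,$$

so $|e_t|\le Cq_t$. Also $|m_t/A_t|\le(1-\beta_1)\sum_{s\le t}\beta_1^{t-s}|w_s|$, which implies $\sum_{t\le n}(m_t/A_t)^2\le\sum_{t\le n}w_t^2$. This proves item 1.

By Doob's inequality and item 1, the maximum in item 2 has second moment at most $C\log(2n)$. At $n=2^{2^j}$, it exceeds $2^j$ with probability at most $C2^{-j}$. Borel–Cantelli and monotonicity in $n$ prove item 2. Item 3 follows by summing $z_{l+1}-z_l=-\eta w_l+e_l$ and applying item 2 to the coordinate vectors. ∎

## C Proof of the Upper Bound

Since $r_d(p)=-(p-1)/p$ near $p=2$, we may lower $p$ slightly and assume $p<2$. Thus $0<c<1$.

Call coordinate $i$ *noisy* if $\xi_i$ is not almost surely zero. A noisy coordinate takes both signs, so there are $\ell_0,\pi_0>0$ with

$$\mathbb P(|h+\xi_i|\ge\ell_0)\ge\pi_0\qquad\text{for every }h\in\mathbb R.$$

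The number of $t\le n$ with $|g_{t,i}|\ge\ell_0$ therefore stochastically dominates a binomial variable with parameters $(n,\pi_0)$. Chernoff's bound and Borel–Cantelli give

$$\liminf_{n\to\infty}A_{n,i}/\sqrt n>0\quad\text{almost surely, for each noisy }i. \tag{8}$$

### C.1 The energy inequality

Define

$$B_{t,i}=\mathbb E\big[(|\xi_{t,i}|-A_{t-1,i}/2)_+\mid\mathcal F_{t-1}\big],$$

$$\mathcal E_T=\log^2(2T)+\sum_{t\le T}\sum_i\frac{B_{t,i}^2}{A_{t-1,i}},\qquad \Xi_T=\Big(\sum_{t\le T}\|\xi_t\|^2\Big)^{1/2}.$$

**Lemma 2 (Energy).** *Almost surely, $TG_T=\mathcal O\big(\mathcal E_T(\sqrt T+\Xi_T)+\mathcal E_T^2\big)$.*

*Proof.* Write $h=\partial_if(x_t)$, $A=A_{t-1,i}$ and $B=B_{t,i}$. By (8), almost surely $B\le A/4$ for all large $t$. For a coordinate that is not noisy this is trivial, since $B=0$.

If $|h|\le A/2$, then $|A\bar w_{t,i}-h|\le B$, and so $h\bar w_{t,i}\ge(h^2-B^2)/(2A)$. For fixed $A$, the mean $\bar w_{t,i}$ is nondecreasing in $h$. Hence, if $|h|>A/2$, then $h\bar w_{t,i}\ge|h|(1/2-B/A)\ge|h|/4$. For all large $t$, therefore,

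$$h\,\bar w_{t,i}\ge\frac{h^2}{4(A+|h|)}-\frac{B^2}{2A}. \tag{9}$$

Let $\mathcal D_T$ be the sum of $h^2/(A+|h|)$ over $t\le T$ and all $i$, and let $U_T=1+\max_{t\le T}\|\nabla f(x_t)\|$. Smoothness gives

$$f(z_{t+1})-f(z_t)\le-\eta\langle\nabla f(x_t),w_t\rangle+U_t\|e_t\|+L\|z_t-x_t\|^2+L\|z_{t+1}-z_t\|^2.$$

Apply item 2 of Lemma 1 with $u_t=\nabla f(x_t)/U_t$. Since $U_t$ is nondecreasing, Abel summation gives

$$\sum_{t\le T}\langle\nabla f(x_t),w_t-\bar w_t\rangle=\mathcal O\big(U_T\log(2T)\big).$$

Sum the descent inequality, and use (9) and item 1 of Lemma 1. For a finite random $C$ and all $T$,

$$f(z_{T+1})-f_*+\tfrac\eta4\mathcal D_T\le C\big(U_T\log(2T)+\mathcal E_T\big). \tag{10}$$

The right side is nondecreasing in $T$. Moreover, $\|\nabla f(z)\|^2\le2L(f(z)-f_*)$ and $z_t-x_t$ is bounded. Thus $U_T^2=\mathcal O(U_T\log(2T)+\mathcal E_T)$, which gives $U_T^2=\mathcal O(\mathcal E_T)$. Substituting in (10) yields $\mathcal D_T=\mathcal O(\mathcal E_T)$.

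Each denominator $A+|h|$ in $\mathcal D_T$ is at most $C(\sqrt T+\Xi_T+\sqrt{TG_T})$. Hence

$$TG_T\le C\,\mathcal D_T\big(\sqrt T+\Xi_T+\sqrt{TG_T}\big),$$

and Young's inequality finishes the proof. ∎

### C.2 Quantile profiles

Fix $\sigma>0$ with $\mathbb E\|\xi\|^p\le\sigma^p$. For integers $j\ge1$, define

$$Q_i(j)=\max\{s\ge0:\mathbb P(|\xi_i|\ge s)\ge4^{-j}\},\qquad u_i(j)=\max\Big\{1,\ \max_{1\le l\le j}\log_2\frac{Q_i(l)}{\sigma2^l}\Big\}.$$

Then $\mathbb P(|\xi_i|>Q_i(j))\le4^{-j}$ and $Q_i(j)\le\sigma2^{j+u_i(j)}$. Markov's inequality gives $Q_i(j)\le\sigma4^{j/p}$, so

$$u_i\text{ is nondecreasing},\qquad 1\le u_i(j)\le\max\{1,(1-c)j\}. \tag{11}$$

Put $u^*(j)=\max_iu_i(j)$ and

$$y_i(j)=\min_{l\ge j}\,(l-u_i(l)),\qquad \chi(j)=\min_i\,(u_i(j)+2y_i(j)),\qquad E(j)=\max_{l\le j}\,(l-\chi(l)).$$

These functions are nondecreasing. They satisfy $0\le y_i(j)\le j$ and $E(j)\le j$. Finally, write $j^-=j-\lceil\sqrt j\rceil$ and $T_j=4^{j^-}$.

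**Lemma 3 (Profiles control the run).** *Almost surely,*

$$\Xi_{T_j}\le2^{\,j+u^*(j)+o(j)},\qquad \mathcal E_{T_j}\le2^{\,\max\{0,E(j)\}+o(j)}.$$

*Proof.* The probability that $|\xi_{t,i}|>Q_i(j)$ for some $t\le T_j$ is at most $4^{-\sqrt j}$, which is summable. Splitting at the quantiles gives

$$\mathbb E\big[\xi_i^2\mathbf 1_{\{|\xi_i|\le Q_i(j)\}}\big]\le\sum_{l=1}^jQ_i(l)^24^{1-l}\le4j\sigma^24^{u_i(j)}.$$

By Markov's inequality and Borel–Cantelli, $\Xi_{T_j}^2=\mathcal O(j^3T_j4^{u^*(j)})$. This is the first bound.

Only noisy coordinates contribute to the sum in $\mathcal E_T$. For such a coordinate, we claim that almost surely

$$A_{4^j,i}\ge2\sigma\,2^{\,j^-+u_i(j^-)}\qquad\text{for all large }j. \tag{12}$$

If $u_i$ is bounded, this follows from (8). Otherwise, for large $j$ there is $l\le j^-$ with

$$Q:=Q_i(l)=\sigma2^{\,l+u_i(j^-)}\ge8\sigma.$$

For every real $h$ we have $\mathbb P(|h+\xi_i|\ge Q/4)\ge4^{-l}$. Indeed, if $|h|\le Q/2$, use the event $|\xi_i|\ge Q$. If $|h|>Q/2$, use the event $|\xi_i|\le Q/4$, which has probability at least $1/2$.

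By binomial domination, at least $4^{j-l}/2$ of the first $4^j$ gradients satisfy $|g_{t,i}|\ge Q/4$, except with probability at most $\exp(-4^{j-j^-}/8)$. In that case $A_{4^j,i}\ge\sigma2^{j+u_i(j^-)}/6$. Borel–Cantelli proves (12).

Now let $4^j<t\le4^{j+1}$ with $j$ large. By (12), $A_{t-1,i}/2\ge Q_i(j^-)$, so

$$B_{t,i}\le\sum_{l>j^-}Q_i(l)4^{1-l}\le4\sigma\sum_{l>j^-}2^{-(l-u_i(l))}\le Cj\,2^{-y_i(j^-)}.$$

The last step uses $l-u_i(l)\ge y_i(j^-)$ for $l\le j/c$, and $l-u_i(l)\ge cl$ for larger $l$. By (12) again, this block of times contributes at most

$$Cj^2\,4^j\,2^{-j^--u_i(j^-)-2y_i(j^-)}\le2^{E(j)+o(j)}$$

to $\mathcal E_T$. Summing over blocks proves the second bound. ∎

### C.3 The relay inequality

**Lemma 4 (No relay beats the cyclic one).** *Let $\alpha_d<\alpha<c$, $\theta=c-\alpha$ and $0<\zeta\le\theta$. There is $K=K(c,d,\alpha,\zeta)$ such that, for any profiles satisfying (11) and every large integer $J$, some integer $j\in[J,KJ]$ satisfies*

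$$E(j)\le(1-\theta+\zeta)j-u^*(j). \tag{13}$$

*Proof.* Suppose (13) fails throughout $[J,KJ]$, where $K$ is chosen at the end. By (11), $E(j)>(\alpha+\zeta)j$ on this interval.

Call $j$ a *record* if $E(j)>E(j-1)$. At a record, $E(j)=j-\chi(j)\le E(j-1)+1$. Since $E(l)\le l$, every interval $(l,2l/\alpha]$ contained in $[J,KJ]$ contains a record. In particular, there is a record $j_0\in(J,2J/\alpha]$.

*One handover.* Given a record $j\ge J$, choose $i$ attaining $\chi(j)$, and then $l\ge j$ attaining $y:=y_i(j)=l-u_i(l)$. Let $j'$ be the first record after $l$. Since $cl\le y\le j$, we have $j'\le2j/(c\alpha)$, provided this number is at most $KJ$.

Put $\tilde u_k=\max\{u_k,\zeta J/2\}$ for each coordinate $k$, and write

$$u=\tilde u_i(j),\qquad u'=u_i(l)=l-y,\qquad U=u^*(j).$$

Failure of (13) at the record $j$ gives

$$u+2y\le U+\theta j. \tag{14}$$

Monotonicity of $\chi$ gives $(\alpha+\zeta)j'<E(j')\le E(l)+1\le l-\chi(j)+1$. For $J\ge2/\zeta$, it follows that

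$$\alpha j'+u\le l-2y. \tag{15}$$

Since $y\ge cj>\theta j$, (14) implies $U>u+\theta j$. This is impossible if $d=1$. If $c\ge1/2$, then $l-2y\le0$, which contradicts (15). We may therefore assume $d\ge2$ and $c<1/2$.

From $y\ge cl$ we obtain

$$l-2y\le\frac{1-2c}{c}\,y,\qquad l-2y\le\frac{1-2c}{1-c}\,u'. \tag{16}$$

The first of these, with (14) and (15), gives $2c\alpha j'+u\le(1-2c)(U+\theta j)$. The function $s\mapsto(s+\theta j)^d/s$ is increasing for $s\ge\theta j$, and $\theta j\le U\le(1-c)j$. Hence

$$(U+\theta j)^d\le\frac{(1-\alpha)^d}{1-c}\,j^{d-1}U.$$

Applying (7) with $P=2c\alpha j'$ and $Q=u$, we get

$$j'^{\,d-1}u\le\Lambda_1\,j^{d-1}U,\qquad \Lambda_1=\frac{\omega_d(1-2c)^d(1-\alpha)^d}{(1-c)(2c\alpha)^{d-1}}. \tag{17}$$

Here $\Lambda_1<1$, because $\alpha>\alpha_d$.

If $u'\le U$, then $u'\le(1-c)j$. In this case (15), the second inequality in (16), and (7) give

$$j'^{\,d-1}u\le\Lambda_2\,j^{d-1}u',\qquad \Lambda_2=\frac{\omega_d(1-2c)^d}{(1-c)\alpha^{d-1}}. \tag{18}$$

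We claim that $\Lambda_2<1$ too. If not, then $\alpha\le\frac{d-1}d(1-2c)$, and so

$$1-\alpha\ge\frac1d+\frac{d-1}d\,2c\ge(2c)^{(d-1)/d}.$$

This says that $\Lambda_2\le\Lambda_1<1$, a contradiction. Put $\Lambda=\max\{\Lambda_1,\Lambda_2\}<1$.

*The potential.* Let $\Pi(j)$ be the product of the $d-1$ smallest numbers among $\tilde u_1(j),\dots,\tilde u_d(j)$, and put

$$\Psi(j)=j^{d-1}/\Pi(j)\ge1.$$

At time $j$ the largest entry is $U$, and entry $i$ equals $u<U$. At time $j'$ no entry has decreased, and entry $i$ is at least $u'$. Therefore

$$\Pi(j')\ge\Pi(j)\,\frac{\min\{U,u'\}}{u}.$$

By (17) and (18), $\Psi(j')\le\Lambda\Psi(j)$.

Initially $\Psi(j_0)\le(4/(\alpha\zeta))^{d-1}$. Choose $n\ge1$ with $\Lambda^n(4/(\alpha\zeta))^{d-1}<1$, or $n=1$ if $d=1$ or $c\ge1/2$. Set $K=(2/(c\alpha))^{n+1}$. Then $n$ successive handovers stay in $[J,KJ]$ and produce a contradiction. ∎

### C.4 Proof of Theorem 1 and Corollary 1

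By Proposition 3, $\alpha_d<c$. Choose $\alpha$ and $\zeta$ as in Lemma 4 with $(\zeta-\theta)/2<r$. Let $\mathcal T$ consist of the $T_j$ for which (13) holds. This set does not depend on the objective, the initial point or the parameters. Taking $J=\lceil2\log_4T\rceil$ in Lemma 4 shows that it meets $[T,T^{3K}]$ for all large $T$.

For large $j$, the right side of (13) is positive. For $j$ satisfying (13), Lemmas 2 and 3 therefore give

$$T_jG_{T_j}\le2^{o(j)}\big(2^{(2-\theta+\zeta)j}+2^{2(1-\theta+\zeta)j}\big)\le2^{(2-\theta+\zeta)j+o(j)}.$$

Since $T_j=2^{2j-o(j)}$, this proves the theorem.

For the corollary, take $r=r_d(p)/2<0$. Then $\liminf G_T=0$, which implies the first claim. For large $T$, choose $T'\in\mathcal T\cap[T^{1/\kappa},T]$. Then

$$\min_{t\le T}\|\nabla f(x_t)\|^2\le G_{T'}=\mathcal O(T^{r/\kappa}).\qquad∎$$

## D Proof of Proposition 3

For $p\ge4/3$, we have $r_d(p)=r_*(p)=-c/2<0$. Now let $p<4/3$ and $d\ge2$. By (7), a number $\alpha\in(0,1)$ satisfies $\alpha\le\alpha_d$ exactly when

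$$2c\alpha\rho+(1-c)\rho^{1-d}\le(1-2c)(1-\alpha)\qquad\text{for some }\rho>0. \tag{19}$$

Any such $\rho$ exceeds one, because the right side is less than $1-c$. It follows that $\alpha_{d+1}>\alpha_d>\alpha_1=0$. It also follows that $2c\alpha_d<(1-2c)(1-\alpha_d)$, that is, $\alpha_d<1-2c$.

Conversely, each $\alpha<1-2c$ satisfies (19) when $\rho$ is close to one and $d$ is large. Thus $\alpha_d\uparrow1-2c$. Since $(1-3c)/2=3/p-5/2$, this proves the comparisons with $r_*$.

By (3), the inequality $\alpha_d<c$ is equivalent to

$$\Big(\frac{2c^2}{1-c}\Big)^{d-1}>\omega_d(1-2c)^d.$$

On $0<c<1/2$, the left side increases from zero and the right side decreases to zero. Equality is (5). Hence $r_d(p)<0$ exactly when $p>p_d$; for $d=1$ this is immediate from (4). The strict increase of $\alpha_d$ to $1-2c$ shows that $p_d$ increases strictly to the point where $c=1/3$, namely $6/5$.

Finally, $\omega_d$ is of order $1/d$. Taking logarithms in (5) gives

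$$\log\frac{(4-3p_d)(2-p_d)}{8(p_d-1)^2}=\frac{\log d+\mathcal O(1)}{d}.$$

As a function of $p_d$, the left side vanishes at $6/5$ and has derivative $-75/4$ there. The expansion follows. ∎

## E Proof of the Constructive Lower Bound

Sections E.1–E.4 prove Theorem 2(a). We may assume $p\ge p_d$, since the construction at $p_d$ also serves every smaller $p$. Put

$$\alpha=\alpha_d,\qquad \theta=c-\alpha\in[0,c),\qquad \mu(t)=t^{-\theta/4},$$

so that $\mu(t)^2=t^{r_d(p)}$.

Multiplying $f$, $\xi$, $\sqrt v$ and $\epsilon$ by the same constant leaves the iterates unchanged, and translating $f$ moves the initial point. It therefore suffices to prove $\|\nabla f(x_t)\|\ge\mu(t)/7$ for arbitrary parameters and an initial point of our choice.

The construction starts at a large index $k_0$. For quantities attached to an index $k$, or to indices within a bounded distance of $k$, we use the following notation:

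- $P\lesssim Q$ means $P\le e^{Ck}Q$;
- $P\ll Q$ means $e^{k^2}P\lesssim Q$;
- $O^*(1)$ denotes a nonnegative quantity that is $\lesssim1$.

Here $C$ depends only on $p,d,\eta,\beta_1,v,\epsilon$, and not on $k$ or $k_0$. We take $k_0$ so large that every relation $P\ll Q$ below implies $P\le Q/100$.

### E.1 The scales

Let $H=(1-2c)(1-\alpha)$. By (3), there is $\rho>1$ with

$$2c\alpha\rho=\frac{d-1}{d}H,\qquad (1-c)\rho^{1-d}=\frac Hd.$$

Put $\lambda_k=\sqrt k\,\rho^k$ and

$$\tau_k^-=\frac{\alpha\lambda_k+(1-c)\lambda_{k-d}}{1-2c},\qquad \tau_k^+=\frac{(1-\alpha)\lambda_{k-1}-(1-c)\lambda_{k-d}}{2c}.$$

By Taylor expansion of the square root, the quantity

$$2c(1-2c)(\tau_k^+-\tau_k^-)=H\rho^{k-1}\Big(\sqrt{k-1}-\frac{d-1}d\sqrt k-\frac1d\sqrt{k-d}\Big) \tag{20}$$

is positive and of exact order $\rho^kk^{-3/2}$. Define

$$R_k=e^{\lambda_k},\qquad S_k=\big\lceil e^{(\tau_k^-+\tau_k^+)/2}\big\rceil,\qquad M_k=e^{k^2},$$

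$$X_k=\frac{(S_k/R_{k-d})^a}{M_k},\qquad h_k=\frac{S_k^{-c/2}}{M_k},\qquad F_k=\frac{h_kX_k}{16},\qquad Y_k=\frac{F_{k-1}}{4h_k}.$$

Pump $k$ will climb a slope $h_k$ that begins at position $Y_k$, gain height of order $F_k$, and stop at position $X_k$.

Let $N_k=\lceil4(4\rho)^kS_k\rceil$ for $k>k_0$, and $N_k=1$ for $k\le k_0$. For $k\ge k_0$, *stage $k$* is the time interval $N_k\le t<N_{k+1}$. For real $t\ge1$, put

$$\Gamma_k(t)=\max\{t^{c/2},\sqrt t\,R_k^{-a}\},\qquad D_k(t)=M_k\,\mu(t)\Gamma_k(t),\qquad \vartheta_k(t)=\min\{1,\sqrt{t/S_k}\}.$$

Both $D_k$ and $\mu D_k$ are continuous and strictly increasing, and both equal $M_k$ at $t=1$.

We need three groups of estimates. First, the definition of $\rho$ gives

$$\frac{\log S_k}{\lambda_{k-1}}\to1-\alpha+\alpha\rho\in(1,\rho),\qquad \log F_k\sim\frac{\alpha\lambda_k}{2}.$$

Hence $X_k$ increases, $h_k$ decreases, and

$$R_{k-1}\ll S_k,\quad N_k\lesssim S_k\ll R_k,\quad 1\ll F_{k-1}\ll F_k\ll X_k,\quad Y_k\ll X_k,\quad S_k^{-c/2}\ll\mu(N_k). \tag{21}$$

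Second, by (20), both $\log S_k-\tau_k^-$ and $\tau_k^+-\log S_k$ exceed any fixed multiple of $k^2$. Substituting in the definition of $F_k$ gives

$$M_kR_k^{\alpha/2}\ll F_k,\qquad M_kR_k^{\alpha/2}\ll F_{k+1}\sqrt{R_k/S_{k+1}}.$$

Now $\mu(t)^2\Gamma_k(t)\le R_k^{\alpha/2}\max\{1,\sqrt{t/R_k}\}$. Therefore

$$\mu(t)D_k(t)\ll\begin{cases}F_k,&t\le R_k,\\ F_{k+1}\vartheta_{k+1}(t),&R_k\le t\le N_{k+1}.\end{cases} \tag{22}$$

Third,

$$X_{k-d}+\frac{F_{k-d+1}}{\mu(N_k)}+S_k^{-c/2}\,\Gamma_{k-d}(N_{k-1})\ll Y_k. \tag{23}$$

To check this, multiply each term by $h_k$ and compare with $F_{k-1}$. The first product is at most $16F_{k-d}\ll F_{k-1}$. The second is $\ll F_{k-1}$ because $h_k\ll\mu(N_k)$. The third is

$$\lesssim S_k^{-c}S_{k-1}^{1/2}R_{k-d}^{-a}\le16M_{k-1}^2\,(S_{k-1}/S_k)^c\,F_{k-1}\ll F_{k-1},$$

since $\log(S_k/S_{k-1})$ grows exponentially in $k$.

### E.2 The objective

Let $i_k\in\{1,\dots,d\}$ be congruent to $k$ modulo $d$. We start from the point with $x_{1,i_k}=X_k$ for $k_0-d<k\le k_0$.

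For $k>k_0$, let $\psi_k$ be the continuous function that vanishes on $(-\infty,Y_k]$ and has

- slope $h_k$ on $[Y_k,Y_k+X_k/2]$,
- slope $\mu(N_k)/4$ on the *wall* $[X_k,X_k+F_k]$,
- slope zero elsewhere.

Thus $\psi_k=8F_k$ on $[3X_k/4,X_k]$, and $0\le\psi_k'\le\mu(N_k)/4$.

For $k\ge k_0$, define a continuous function $\Theta_k$ by $\Theta_k(0)=0$ and

$$\Theta_k'(y)=\begin{cases}-1,&y<-F_k,\\ 1,&-F_k<y\le D_k(1),\\ \mu(t),&y=D_k(t),\ 1\le t\le N_{k+1},\\ \mu(N_{k+1}),&y\ge D_k(N_{k+1}).\end{cases}$$

For $y>0$, the function $\Theta_k'(y)$ is nonincreasing and $y\Theta_k'(y)$ is nondecreasing. In particular, $\Theta_k(y)\le y\Theta_k'(y)(1+\log y)$ for $y\ge1$. Consequently, for $t\le N_{k+1}$,

$$-F_k<y\le2D_k(t)\quad\Longrightarrow\quad\Theta_k'(y)\ge\mu(t)/2\ \text{ and }\ \Theta_k(y)\lesssim\mu(t)D_k(t). \tag{24}$$

Define the ramps and their maximum by

$$\Phi_k(x)=F_k+\psi_{k+1}(x_{i_{k+1}})-\Theta_k(x_{i_k}-X_k),\qquad f_0=\max\Big\{0,\ \sup_{k\ge k_0}\Phi_k\Big\}.$$

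The definitions and (21) give three facts.

- **(F1)** $\Phi_k\le9F_{k+1}$ everywhere.
- **(F2)** $\Phi_k(x)<0$ if $x_{i_k}>X_k+9F_{k+1}/\mu(N_{k+1})$.
- **(F3)** If $x_{i_{k+1}}\le Y_{k+1}$, then $\Phi_k(x)\le2F_k$. If also $x_{i_k}<3X_k/4$, then $\Phi_k(x)<0$.

By (F3), only finitely many ramps are positive on any bounded set. Hence $f_0$ is finite, and it is $1$-Lipschitz in each coordinate.

Let $f$ be the convolution of $f_0$ with a fixed smooth probability density supported in $[-1,1]^d$. Then $f$ is nonnegative and $C^\infty$, it satisfies $|\partial_if|\le1$, and its smoothness constant depends only on $d$. The gradient $\nabla f(x)$ is an average of $\nabla f_0$ over the cube $x+[-1,1]^d$.

### E.3 The noise

Let $I_k=[S_k,R_k]$ for $k>k_0$, and $I_k=[64,R_k]$ for $k_0-d<k\le k_0$. Put $\pi_k=(2\rho)^{-k}$.

Let $Z_i\ge0$ be a random variable such that $Z_i^p$ has density $\pi_ks^{-2}$ on each $I_k$ with $i_k=i$, and has its remaining mass at zero. For large $k_0$ this is a probability law, and

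$$\mathbb EZ_i\le\mathbb EZ_i^p\le\sum_{k>k_0-d}\pi_k\lambda_k=\sum_{k>k_0-d}\sqrt k\,2^{-k}\le1.$$

Take the $Z_i$ independent, let $\varepsilon_i$ be independent uniform signs, and set

$$\xi_i=4\varepsilon_i+Z_i-\mathbb EZ_i.$$

Assumption 2 holds. Nonzero values of $Z_i$ exceed $22$, so along every trajectory

$$|g_{t,i}-Z_{t,i}|\le6,\qquad |g_{t,i}|\ge\max\{2,Z_{t,i}/2\}. \tag{25}$$

Define the *bias* and the *drift* by

$$b_{t,i}=\mathbb E\big[(g_{t,i}-A_{t-1,i})_+\mid\mathcal F_{t-1}\big]\ge0,\qquad \Delta_{t,i}=\eta\,\frac{b_{t,i}-\partial_if(x_t)}{A_{t-1,i}}.$$

**Lemma 5 (A good event).** *If $k_0$ is large, then with probability at least $1-\delta$ the following hold for all $k>k_0-d$, where $i=i_k$.*

- **(G1)** *For $s\le t\le N_{k+2}$, we have $\big\|x_t-x_s-\sum_{l=s}^{t-1}\Delta_l\big\|_\infty\lesssim1$.*
- **(G2)** *For $N_k\le t\le N_{k+d}$,*
$$\sum_{s=N_k}^t\frac1{A_{s-1,i}}\lesssim\Gamma_k(t),\qquad \sum_{s=N_k}^t\frac{(b_{s,i}-S_{k+d}^{-c/2})_+}{A_{s-1,i}}\lesssim1.$$
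- **(G3)** *For $1\le t\le S_{k+d}$, we have $A_{t,i}\lesssim\sqrt t\,R_k^a$ and $b_{t,i}\gtrsim S_{k+d}^{-c/2}$.*

*Proof.* We show that the statements for index $k$ fail with probability $\mathcal O(2^{-k})$. A union bound then proves the lemma. Note that $\log N_{k+d}\lesssim1$.

*(G1).* For $t\ge10$, (25) gives $A_{t-1,j}\ge6$ and $g_{t,j}\ge-6$ in every coordinate $j$. Clipping then occurs only from above, so $\Delta_t=-\eta\bar w_t$. The first nine steps contribute a bounded error. Now apply item 3 of Lemma 1 and Markov's inequality with factor $2^k$. The constant in that lemma does not depend on $k_0$.

*(G2).* Let $n$ be a power of two with $(4\rho)^k\min I_k\le n\le N_{k+d}$, and put $s=\min\{n(4\rho)^{-k},R_k/2\}$. Then $[s,2s]\subset I_k$. The expected number of $t\le n$ with $Z_{t,i}^p\ge s$ is thus at least $n\pi_k/(2s)\ge2^{k-1}$.

By Chernoff's bound, this number is at least $n\pi_k/(4s)$, except with probability at most $\exp(-2^{k-4})$. There are $\mathcal O(\lambda_{k+d})$ values of $n$. When all these counts hold, (25) gives $A_{n,i}^2\gtrsim ns^{2a}$. By monotonicity,

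$$A_{t-1,i}\gtrsim\sqrt t\,\min\{t,R_k\}^a=t/\Gamma_k(t)\qquad(N_k\le t\le N_{k+d}). \tag{26}$$

For $k\le k_0$, the times not covered by this argument satisfy $t\lesssim1$, and (26) is then trivial. Summing (26) proves the first bound.

For the second bound, every value of $Z_i^p$ is at most $R_k$ or at least $S_{k+d}$. Since $\mathbb EZ_i^p\le1$,

$$\mathbb E\big[Z_i\mathbf 1_{\{Z_i^p\ge S_{k+d}\}}\big]\le S_{k+d}^{-c/2},\qquad \mathbb E\big[Z_i^2\mathbf 1_{\{Z_i^p\le R_k\}}\big]\le R_k^{2a}. \tag{27}$$

Write $A=A_{t-1,i}$. For $t\ge37$ we have $A\ge12$, so $(g_{t,i}-A)_+\le Z_{t,i}\mathbf 1_{\{Z_{t,i}>A/2\}}$. Bounding the values with $Z_i^p\le R_k$ by their $p$-th moment or by their second moment gives

$$\frac{(b_{t,i}-S_{k+d}^{-c/2})_+}{A}\le2\min\{A^{-p},\,R_k^{2a}A^{-2}\}\lesssim\frac1t,$$

where the last step uses (26). Earlier times contribute a bounded amount. Summing over $t$ proves the second bound.

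*(G3).* The probability that $Z_{t,i}^p\ge S_{k+d}$ for some $t\le S_{k+d}$ is at most $2\pi_{k+d}$. By (27) and the maximal inequality for averages of nonnegative i.i.d. variables,

$$\sup_t\ \frac1t\sum_{s\le t}Z_{s,i}^2\mathbf 1_{\{Z_{s,i}^p\le R_k\}}\le2^kR_k^{2a}$$

except with probability at most $2^{-k}$. Together with (25), this proves the bound on $A_{t,i}$.

Since $\log(S_{k+d}/R_k)$ grows exponentially in $k$, that bound implies $A_{t-1,i}+6\le S_{k+d}^{1/p}/2$. Hence

$$b_{t,i}\ge\tfrac12S_{k+d}^{1/p}\,\mathbb P(Z_i^p\ge S_{k+d})\ge\tfrac14\pi_{k+d}\,S_{k+d}^{-c/2}.\qquad∎$$

### E.4 The trajectory

We work on the event of Lemma 5, so the rest of the argument is deterministic.

We repeatedly use the following *last crossing bound*. Suppose $s_0\le t\le N_{k+2}$ and $x_{s_0,i}\le u$. Then

$$x_{t,i}\le u+O^*(1)+\sum_{s_0\le s<t:\ x_{s,i}>u}(\Delta_{s,i})_+. \tag{28}$$

Indeed, if $x_{t,i}>u$, the last upward crossing of $u$ overshoots by at most $\eta$, and (G1) applies from that time. The mirror image of (28) gives lower bounds.

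Call a time $t$ in stage $k$ *regular* if every $y\in x_t+[-1,1]^d$ satisfies the following conditions. The index $k-1$ is omitted when $k=k_0$.

- **(R1)** $f_0(y)=\max\{\Phi_{k-1}(y),\Phi_k(y)\}>0$.
- **(R2)** $y_{i_j}>X_j-F_j$ for $j\in\{k-1,k\}$, and $y_{i_k}\le X_k+2D_k(t)$.
- **(R3)** If $y_{i_{k+1}}\ge3X_{k+1}/4$, then $\Phi_k(y)>\Phi_{k-1}(y)$.

At a regular time, negative contributions to $\partial_if(x_t)$ come only from $\Theta_j$ with $j\in\{k-1,k\}$ and $i_j=i$. Positive contributions come only from $\psi_j$ with $j\in\{k,k+1\}$ and $i_j=i$.

**Lemma 6 (The relay never breaks).** *Every time is regular.*

*Proof.* Suppose all times before $n$ are regular. We first prove the following bounds for $t\le n$. In each, $i=i_m$ and $O^*(1)$ refers to the index $m$.

- **(P1)** For $m>k_0$ and $t\le N_{m-1}$: $\ x_{t,i}\le Y_m-1$.
- **(P2)** For $m>k_0-d$ and $t\le N_m$: $\ x_{t,i}\le X_m+O^*(1)$.
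- **(P3)** For $m\ge k_0$ and $N_m\le t\le N_{m+1}$: $\ x_{t,i}\le X_m+2D_m(t)-1$.
- **(P4)** For $m>k_0$ and $R_{m-1}\le t\le N_{m+2}$: $\ x_{t,i}\ge X_m\vartheta_m(t)-O^*(1)$. For $m=k_0$ and $t\le N_{m+2}$: $\ x_{t,i}\ge X_m-O^*(1)$.

We prove (P1) and (P2) together by induction on $m$. For $m\le k_0$, (P2) is the initial condition.

*(P1): The pump does not start early.* Put $u=X_{m-d}+10F_{m-d+1}/\mu(N_m)$. By (P2) for $m-d$, the coordinate is below $u$ up to time $N_{m-d}$.

During $[N_{m-d},N_{m-1})$, the ramps in (R1) have indices between $m-d-1$ and $m-2$. Among them, only $\Phi_{m-d}$ can contribute negatively to $\partial_if$. By (F2), it does not attain the maximum anywhere on the cube when the coordinate is above $u$. Hence (28), (G2) and (23) give

$$x_{t,i}\lesssim u+S_m^{-c/2}\,\Gamma_{m-d}(N_{m-1})\ll Y_m.$$

*(P2): The wall holds.* By (P1), the coordinate is below $X_m$ up to time $N_{m-1}$. Suppose that $s$ is in stage $m-1$ and $x_{s,i}\in[X_m+1,X_m+F_m-1]$. Then (R3) and (21) give

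$$\partial_if(x_s)=\mu(N_m)/4\ge S_m^{-c/2}.$$

By (G2), the positive parts of the drifts at such times sum to $O^*(1)$. So (28), with $u=X_m+1$, gives $x_{t,i}\le X_m+O^*(1)$ up to and including the first time the coordinate exceeds $X_m+F_m-1$. Since $1\ll F_m$, no such time occurs by $\min\{n,N_m\}$. The constant obtained here does not depend on the constant in (P2) for $m-d$.

*(P3): The brake moves slowly.* Fix $t$ and put $u=X_m+D_m(t)+1$. By (P2), the coordinate is below $u$ at time $N_m$. At times $s$ in stage $m$ when it is above $u$, we have $-\partial_if(x_s)\le\mu(t)$. Also $S_{m+d}^{-c/2}\le\mu(t)$ by (21). Thus (28) and (G2) give

$$x_{t,i}-u\lesssim\mu(t)\Gamma_m(t)\ll D_m(t).$$

*(P4): The pump arrives on time.* Let $m>k_0$. The drift is nonnegative whenever the coordinate is negative, so $x_{N_{m-1},i}\ge-O^*(1)$.

Suppose $N_{m-1}\le s\le S_m$ and $x_{s,i}<X_m-1$. Then $\partial_if(x_s)\le h_m\ll b_{s,i}$ by (G3), and hence

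$$\Delta_{s,i}\gtrsim S_m^{-c/2}s^{-1/2}R_{m-d}^{-a}>0.$$

Now let $R_{m-1}\le t\le S_m$, so that $t\ge2N_{m-1}$. If the coordinate stays below $X_m-1$ on $[N_{m-1},t]$, its total drift is

$$\gtrsim S_m^{-c/2}\sqrt t\,R_{m-d}^{-a}=M_mX_m\vartheta_m(t),$$

and (G1) gives the claim. Otherwise the mirror image of (28) gives $x_{t,i}\ge X_m-O^*(1)$.

In particular, the coordinate is above a level $u=X_m-O^*(1)\le X_m-1$ at time $S_m$. For $m=k_0$, the same holds at time $1$. By (21) and (23), every $\psi_j$ with $i_j=i$ is constant on $[3X_m/4,X_m]$. The drift is therefore nonnegative on $[3X_m/4+1,u]$. The mirror image of (28) gives $x_{t,i}\ge u-O^*(1)$ up to and including the first later time at which the coordinate falls below $3X_m/4+1$. Since $1\ll X_m$, no such time occurs by $\min\{n,N_{m+2}\}$. This proves (P4).

*Time $n$ is regular.* Let $n$ be in stage $k$, and let $y\in x_n+[-1,1]^d$. Condition (R2) follows from (P3) and (P4). By (24),

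$$\Theta_k(y_{i_k}-X_k)\lesssim\mu(n)D_k(n).$$

If $n\le R_k$, then (22) gives $\Phi_k(y)\ge F_k/2$. If $n>R_k$, write $\vartheta=\vartheta_{k+1}(n)$. By (22), $1\ll X_{k+1}\vartheta$, so (P4) gives $y_{i_{k+1}}\ge X_{k+1}\vartheta/2$. Therefore

$$\psi_{k+1}(y_{i_{k+1}})\ge h_{k+1}\big(X_{k+1}\vartheta/2-Y_{k+1}\big)=8F_{k+1}\vartheta-F_k/4,$$

and (22) again gives $\Phi_k(y)\ge F_k/2$. In both cases $\Theta_k(y_{i_k}-X_k)\le F_{k+1}$, so

$$y_{i_{k+1}}\ge3X_{k+1}/4\quad\Longrightarrow\quad\Phi_k(y)\ge7F_{k+1}. \tag{29}$$

With (F1), this proves (R3). For (R1), it remains to exclude the other ramps.

- If $j\le k-2$, then (F1) gives $\Phi_j(y)\le9F_{k-1}<F_k/2$.
- If $j\ge k+2$, then (P1) gives $y_{i_j}\le Y_j$ and $y_{i_{j+1}}\le Y_{j+1}$. Hence $\Phi_j(y)<0$ by (F3).
- If $j=k+1$, then (P1) gives $y_{i_{k+2}}\le Y_{k+2}$. By (F3) and (29), either $\Phi_{k+1}(y)<0$ or $\Phi_{k+1}(y)\le2F_{k+1}<\Phi_k(y)$.

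This completes the induction. ∎

*Proof of Theorem 2(a).* Let $t$ be in stage $k$. By Lemma 6, almost everywhere on the cube around $x_t$, the gradient of $f_0$ equals $\nabla\Phi_k$ or $\nabla\Phi_{k-1}$. By (R2) and (24),

$$\langle\nabla\Phi_k,\mathbf 1\rangle\le\frac{\mu(N_{k+1})}4-\frac{\mu(t)}2\le-\frac{\mu(t)}4,\qquad \langle\nabla\Phi_{k-1},\mathbf 1\rangle\le\frac{\mu(N_k)}4-\mu(N_k)\le-\frac{\mu(t)}4.$$

Averaging gives $\langle\nabla f(x_t),\mathbf 1\rangle\le-\mu(t)/4$. At most three coordinates of $\nabla f(x_t)$ are nonzero, so

$$\|\nabla f(x_t)\|\ge\frac{\mu(t)}{4\sqrt3}\ge\frac{\mu(t)}7\qquad\text{for every }t\ge1.$$

The rescaling at the start of this appendix finishes the proof. ∎

### E.5 Completion of the lower bound

*Proof of Theorem 2(b).* Here $r_d(p)=-c/2$, and a brake alone suffices. We use one coordinate; in the others, the objective is constant and the noise is zero.

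Fix a small $\zeta>0$, and let $f'(x)=-\max\{1,x\}^{-1-\zeta}$. This objective satisfies Assumption 1. Choose $q>p$ with $1/q>1/p-\zeta$. Let $\xi$ be symmetric, with $\mathbb P(|\xi|>s)=s^{-q}$ for $s\ge1$.

By Borel–Cantelli, almost surely

$$A_{t-1}\ge\max_{s<t}|\xi_s|-1\ge t^{1/p-\zeta}\qquad\text{for all large }t.$$

Hence $\sum_{s\le t}1/A_{s-1}=\mathcal O(t^{c/2+\zeta})$. Since clipping is odd and $1$-Lipschitz, symmetry gives $|\bar w_s|\le|f'(x_s)|/A_{s-1}$.

For large $t$, put $u=t^{c/4+\zeta}$. Above $u$ we have $|f'|\le1/u$. Applying item 3 of Lemma 1 from the last upward crossing of $u$ gives

$$x_t\le u+\mathcal O(\log t)+\mathcal O(t^{c/2+\zeta}/u)=\mathcal O(t^{c/4+\zeta}).$$

Therefore $|f'(x_t)|^2\ge C^{-1}t^{-(1+\zeta)(c/2+2\zeta)}$ for a finite random $C$. If $\zeta$ is small enough, this exceeds $t^r$ for all large $t$. ∎
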